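\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributed Markov Chain Monte Carlo Sampling\\ at the Rate of Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with similar data can solve a joint optimization problem in few communication rounds, however ill-conditioned it is, because one agent's loss can serve as a mirror map. We prove that the same is true of posterior sampling. Suppose that the global potential on $\R^d$ has condition number $\kappa$ \emph{relative} to an arbitrary differentiable convex function known to one agent. We give a sampler, built from noisy proximal steps, that reaches total variation error $\eps$ from the mode in $O(\Delta\kappa\log(d\kappa/\eps))$ rounds on a network of diameter $\Delta$. Its messages have length polynomial in $d$, $\kappa$, and $1/\eps$. No Lipschitz constant, strong convexity constant, or self-concordance condition is needed. We also prove that acceleration is impossible: in high dimension, every protocol with polynomially many bits per message needs $\Omega(\Delta\kappa)$ rounds, even if the mirror map and the mode are public. The round complexity is thus determined up to one logarithmic factor. The lower bound also holds for optimization.
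\end{abstract}

\noindent\textbf{Keywords:} Markov chain Monte Carlo, distributed algorithms, relative smoothness, proximal operator, communication complexity

\section{Introduction}

A recurring lesson of distributed computation is that local work can replace communication \citep{bertsekas}. In the alternating direction method of multipliers (ADMM), an agent solves an entire optimization problem between two messages \citep{boyd}. Later methods go further and use one agent's loss as a model for the curvature of the global loss \citep{dane,hendrikx}. Their rate is set by how well the two losses agree. It can be excellent on problems where gradient descent is arbitrarily slow.

Bayesian inference asks for a sample from the posterior rather than its mode. \citet{tzikas} proposed to bring the benefits of local solves to this task by adding noise to the proximal step of consensus ADMM. Their sampler, D-ADMMS, makes fast initial progress in experiments. However, their error bound contains terms that do not vanish with the number of iterations, and it requires a small Euclidean condition number. This leaves the question that motivates their work: \emph{when local solves make distributed optimization fast, can they make distributed sampling equally fast?}

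We answer this question under \emph{relative conditioning}, the standard hypothesis under which local solves remove Euclidean conditioning from optimization. Let $F$ be the global potential, and suppose that one agent knows a convex function $h$ for which both $F-h$ and $\kappa h-F$ are convex. Mirror descent then minimizes $F$ at the linear rate $1-1/\kappa$, whatever the shape of $h$ \citep{bbt,lfn}. To our knowledge, no sampling analogue of this theorem has been available. Discretizations of mirror Langevin dynamics need additional control on the variation of $\nabla^2h$, and their guarantees involve polynomially many sequential steps in the dimension.

Our sampler draws the noise of a whole Langevin trajectory once. One agent then replays this noise several times with proximal steps on $h$, and the network corrects the dual variables between replays. We call it the distributed Bregman replay sampler (D-BRS). Our contributions are the following.
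\begin{itemize}
\item We prove that $O(\kappa\log(d\kappa/\eps))$ replays give total variation error $\eps$. Neither this number nor the number of vectors in a message depends on any other feature of $h$ or $F$. Convex constraints are allowed (Theorem~\ref{thm:upper}).
\item We extend the guarantee to delayed and lost messages, and to messages with finitely many bits (Corollaries~\ref{cor:async} and~\ref{cor:bits}).
\item We prove that the linear dependence on $\kappa$ is optimal among all protocols, on every connected network of polynomial size. No form of momentum or local computation can reduce it to $\sqrt\kappa$ (Theorem~\ref{thm:lower}).
\end{itemize}

Section~2 discusses earlier work, and Section~3 specifies the model. Section~4 presents the sampler, which is analyzed in Section~5. Section~6 gives the lower bound, and Section~7 lists what remains open. The proofs are in the appendices.

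\section{Related Work}

\textbf{Distributed MCMC.}
Distributed samplers have been derived from Langevin and Hamiltonian dynamics \citep{gurbuz,islam,liang}, from variable splitting \citep{plassier}, and from ADMM \citep{tzikas}. \emph{Their guarantees depend polynomially on Euclidean regularity constants.} \citet{jordan} let one machine sample a surrogate posterior, formed from its own likelihood and a single linear correction. \emph{The accuracy of that surrogate rests on large-sample statistics.} We use a separate linear correction at every step of the chain and iterate the corrections to a fixed point.

\textbf{Relative Smoothness and Statistical Preconditioning.}
The theory of mirror descent under relative conditioning is due to \citet{bbt} and \citet{lfn}. \citet{dane} precondition with local losses, and \citet{hendrikx} analyze this idea through the relative condition number. Their accelerated rate uses further regularity of the reference function. Bregman splitting has been extended to monotone inclusions \citep{bui} and to delayed gradients \citep{chraibi}. Our contraction estimate applies the three-point argument of this literature to a trajectory. \emph{These works do not treat sampling.}

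\textbf{Mirror and Proximal Langevin Algorithms.}
Mirror Langevin methods shape the noise by $\nabla^2h$ \citep{zhang,ahn,li,srinivasan}. \emph{Their analyses assume some form of self-concordance.} The non-Euclidean proximal sampler of \citet{gopi} uses references that are log-Laplace transforms. We keep the noise additive and use $h$ only to solve for the trajectory. The trajectory itself is a proximal Langevin chain, as studied by \citet{bernton}. We analyze it by the convex-analytic method of \citet{dmm}, together with a comparison of normalizing constants in the spirit of \citet{brosse}.

\textbf{Parallel-in-Time Sampling.}
Iterating on whole trajectories is known as waveform relaxation \citep{waveform}. Its Picard form underlies parallel log-concave samplers \citep{shen,anari,zs25}. The last of these uses $O(\log d)$ rounds of gradient queries at fixed Euclidean condition number, which \citet{dogariu} shows to be optimal. \emph{Picard iteration treats the entire drift explicitly, so its round count depends on a Lipschitz constant.} Our iteration treats $\kappa\nabla h$ implicitly. Like these methods, it evaluates many gradients per round. This cannot be avoided altogether, because polylogarithmically many gradient queries are insufficient even when $h$ is quadratic \citep{zs26}.

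\textbf{Lower Bounds.}
The round lower bounds of \citet{arjevani} and \citet{scaman} scale as the square root of a condition number and concern algorithms with prescribed local operations. \citet{dragomir} rule out acceleration of Bregman first-order methods. \emph{In their model the reference function is itself hidden behind an oracle.} In ours it is public, and every agent knows its own function completely. We reduce from pointer chasing and use the standard round elimination technique \citep{miltersen,sen}.

\section{Problem Formulation}

There are $N\ge2$ agents on a connected undirected graph $\mathcal G$ of diameter $\Delta$. Agent $i$ holds a private function $f_i:\R^d\to\R$. In one \emph{round}, each agent performs local computations and sends one message to each neighbor. The target is
\begin{equation}\label{eq:target}
\mu^*(dx)\propto e^{-F(x)}\,\mathbf 1_{\C}(x)\,dx,\qquad F=\sum_{i=1}^N f_i ,
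\end{equation}
where $\C\subseteq\R^d$ is closed and convex. The case $\C=\R^d$ is included. A designated agent must output a point whose law is within total variation distance $\eps\in(0,1/2]$ of $\mu^*$.

We write $g\preceq g'$ if $g'-g$ is convex on $\C$. The Bregman divergence of a differentiable function $g$ is
\[
D_g(x,y)=g(x)-g(y)-\ip{\nabla g(y)}{x-y}.
\]
Thus $g\preceq g'$ implies $D_g\le D_{g'}$ on $\C\times\C$. Agent~1, called the \emph{root}, knows $\C$, a number $\kappa\ge1$, and a convex \emph{reference function} $h$ such that
\begin{equation}\label{eq:rel}
h\preceq F\preceq\kappa h .
\end{equation}
The main example is a multiple of the root's own function $f_1$. Logarithms are natural unless a base is shown.

\section{Description of the Proposed Method}

We first recall the two updates that D-BRS combines, and then state the algorithm.

\subsection{Background on Noisy Proximal Steps and Mirror Descent}

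In D-ADMMS, an agent minimizes the sum of its own function, a linear dual term, and a quadratic with a noisy center. Each iteration draws new noise and updates the dual variable once. The resulting stationary law is generally not $\mu^*$. For example, take two agents with $f_1(x)=f_2(x)=mx^2/2$ and penalty $\rho>0$. Their average iterate obeys
\[
(m+2\rho)\,\bar x^{(k+1)}=2\rho\,\bar x^{(k)}+w^{(k+1)},\qquad w^{(k+1)}\sim\mathcal N(0,1).
\]
Its stationary variance is $1/(m^2+4m\rho)$, whereas the target variance is $1/(2m)$. For $m\ge2$, no penalty makes these equal.

Distributed mirror descent also combines a local solve with a dual variable:
\begin{equation}\label{eq:md}
p=\nabla F(x)-\kappa\nabla h(x),\qquad x^+=\argmin_{y\in\C}\,\{\kappa h(y)+\ip{p}{y}\}.
\end{equation}
The network is needed only to sum the gradients. Under \eqref{eq:rel}, this iteration converges linearly.

\subsection{The Proposed Method: D-BRS}

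Let $x^*$ minimize $F$ on $\C$. The root first chooses coordinates. It forms
\begin{equation}\label{eq:S}
H(x)=\ip{\nabla F(x^*)}{x-x^*}+D_h(x,x^*),\qquad S=\{x\in\C: H(x)\le d/\kappa\}.
\end{equation}
We will see that $S$ is a convex body. By John's ellipsoid theorem, there are affine coordinates and a point $c$ such that
\begin{equation}\label{eq:john}
x^*=0,\qquad B(c,1)\subseteq S\subseteq B(c,d),
\end{equation}
where $B(c,r)$ is a closed Euclidean ball. Norms and Gaussian vectors in the algorithm refer to these coordinates. Only the root needs to know them. The parameters are
\begin{equation}\label{eq:params}
\eta=\frac{\eps^4}{(48d)^2},\qquad
T=\left\lceil\frac{320\,\kappa^2d^2}{\eta\,\eps^2}\right\rceil,\qquad
K=\left\lceil\kappa\log\frac{\kappa Td}{\eps^2}\right\rceil .
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Proposed Algorithm (D-BRS)}\label{alg}
\textbf{Initialization:} the root draws independent $w_1,\dots,w_T\sim\mathcal N(0,I)$ and sets $x^{(0)}_t=0$ for all $t$.\;
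\For{$k=0,\dots,K-1$}{
The root broadcasts $(x_t^{(k)})_{t\le T}$ down a breadth-first tree.\;
Each agent $i$ evaluates $(\nabla f_i(x_t^{(k)}))_{t\le T}$. These lists are summed up the tree.\;
The root sets $p_t=\nabla F(x_t^{(k)})-\kappa\nabla h(x_t^{(k)})$ for all $t$, and $x_0^{(k+1)}=0$.\;
\For{$t=1,\dots,T$, at the root and without communication,}{
$\displaystyle x_t^{(k+1)}=\argmin_{x\in\C}\Big\{\kappa h(x)+\ip{p_t}{x}+\frac1{2\eta}\big\|x-x_{t-1}^{(k+1)}-\sqrt{2\eta}\,w_t\big\|^2\Big\}$\;
}
}
\textbf{Output:} $x^{(K)}_\tau+\sqrt{2\eta}\,w$, for fresh independent $\tau\sim\mathrm{Unif}\{0,\dots,T-1\}$ and $w\sim\mathcal N(0,I)$.\;
\end{algorithm}

The inner update of Algorithm~\ref{alg} has the same form as the primal update of D-ADMMS. There are two differences. Each time step has its own dual variable, and every replay uses the same noise. The dual variables therefore have a fixed point to approach.

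\section{Theoretical Analysis of the Proposed Method}

The analysis has two independent parts. The first identifies the fixed point of the replays and shows that it samples $\mu^*$ accurately. The second shows that each replay contracts toward this fixed point, for every realization of the noise.

\subsection{Assumptions, Definitions, and a Reference Chain}

\begin{assumption}\label{a1}
The functions $f_i$ and $h$ are continuously differentiable, and $0<\int_\C e^{-F}<\infty$.
\end{assumption}
\begin{assumption}\label{a2}
The function $h$ is convex on $\C$, and $h\preceq F\preceq\kappa h$.
\end{assumption}
\begin{assumption}\label{a3}
The agents know a minimizer $x^*$ of $F$ on $\C$ and the vector $\nabla F(x^*)$.
\end{assumption}

The individual $f_i$ need not be convex. Assumption~\ref{a3} is the usual way to separate the cost of sampling from that of finding the mode, which \eqref{eq:md} approaches at the rate $1-1/\kappa$. When $\C=\R^d$, we have $\nabla F(x^*)=0$.

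Let $V=F-F(x^*)$ on $\C$, and $V=+\infty$ elsewhere. Using the noise of Algorithm~\ref{alg}, define the \emph{reference chain}
\begin{equation}\label{eq:ref}
X_0=0,\qquad Y_t=X_{t-1}+\sqrt{2\eta}\,w_t,\qquad
X_t=\argmin_x\Big\{V(x)+\frac{\|x-Y_t\|^2}{2\eta}\Big\}.
\end{equation}
Running it directly would require $T$ consecutive global optimizations. We use it only in the analysis. Set $\Sigma=\sum_{t=1}^TV(X_t)$.

\begin{lemma}\label{lem:ref}
Under Assumptions \ref{a1}--\ref{a3}, the set $S$ is compact and convex with nonempty interior. With the parameters \eqref{eq:params},
\[
\TV\big(\mathrm{Law}(X_\tau+\sqrt{2\eta}\,w),\,\mu^*\big)\le\eps/2
\qquad\text{and}\qquad \E\,\Sigma\le Td .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:ref}.\end{proof}

\subsection{A Recursive Inequality for the Replays}

For a trajectory $x=(x_t)_{t\le T}$ in $\C$ and a horizon $n\le T$, define
\[
\mathcal E_n(x)=\sum_{t=1}^nD_h(X_t,x_t).
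\]

\begin{lemma}\label{lem:rec}
Under Assumptions \ref{a1}--\ref{a3}, for every realization of the noise, every $k\ge0$, and every $n\le T$,
\begin{equation}\label{eq:rec}
\frac{\|x^{(k+1)}_n-X_n\|^2}{2\eta}+\kappa\,\mathcal E_n(x^{(k+1)})\le(\kappa-1)\,\mathcal E_n(x^{(k)}).
\end{equation}
Moreover, $\mathcal E_n(x^{(0)})\le\Sigma$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:rec}.\end{proof}

The contraction factor in \eqref{eq:rec} does not depend on the step size or on the length of the trajectory. Because the noise is additive, it cancels when two trajectories are subtracted. What remains of the dynamics is a backward difference in time, which is a monotone operator. The argument never compares the curvature of $h$ at two different points.

\subsection{Our Main Result}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a1}--\ref{a3}, the output of D-BRS is within total variation distance $\eps$ of $\mu^*$. The algorithm uses at most
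\[
2\Delta K=O\Big(\Delta\,\kappa\log\frac{d\kappa}{\eps}\Big)
\]
rounds. Each message consists of $T=O(\kappa^2d^4\eps^{-6})$ vectors in $\R^d$. The implied constants are universal.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

As an example, consider Bayesian regression with a canonical link and a Gaussian prior:
\[
f_i(x)=\int A(\ip{z}{x})\,P_i(dz)-\ip{s_i}{x}+\frac{\|x\|^2}{2\lambda N}.
\]
Here $A$ is smooth and convex, $P_i$ is a finite design measure with compact support, and $s_i$ summarizes the responses. Logistic regression has $A(t)=\log(1+e^t)$. A log-linear Poisson process with exposure $P_i$ has $A(t)=e^t$. Suppose that $\alpha_iP_1\le P_i\le\beta_iP_1$, where $0<\alpha_i\le1\le\beta_i$. Then \eqref{eq:rel} holds with
\[
h=\Big(\sum_i\alpha_i\Big)f_1,\qquad \kappa=\sum_i\beta_i\Big/\sum_i\alpha_i .
\]
The round count is independent of the responses, the prior variance, and the geometry of the design. In the Poisson case, the gradients are not globally Lipschitz, and the differences $\nabla^2f_i-\nabla^2f_1$ are generally unbounded.

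\citet{tzikas} name synchronous, lossless communication as a limitation of their method. For D-BRS it can be dropped. Suppose that
\begin{equation}\label{eq:local}
a_ih\preceq f_i\preceq b_ih,\qquad a_i\le b_i,\qquad \sum_ia_i=1,\qquad\sum_ib_i=\kappa ,
\end{equation}
and that the root knows the $b_i$. Let the root replay whenever it wishes, using from each agent $i$ a gradient list for \emph{any} earlier trajectory $x^{[i]}$:
\begin{equation}\label{eq:stale}
p_t=\sum_i\big(\nabla f_i(x^{[i]}_t)-b_i\nabla h(x^{[i]}_t)\big).
\end{equation}
Give the initial trajectory \emph{depth} zero. Give each new trajectory a depth one larger than the least depth among the $x^{[i]}$. The root produces its output from the first trajectory of depth at least $K$.

\begin{corollary}\label{cor:async}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{eq:local}, this output is within total variation distance $\eps$ of $\mu^*$ for every schedule that reaches depth $K$ almost surely. Messages may be delayed, lost, or reordered by an adversary who reads them.
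\end{corollary}

Under the Euclidean assumptions of \citet{tzikas}, the messages can be rounded. The Euclidean condition number then enters only through the precision.

\begin{corollary}\label{cor:bits}
In addition to Assumptions \ref{a1}--\ref{a3}, suppose that in the original coordinates $F$ is $m$-strongly convex and each $\nabla f_i$ is $M_i$-Lipschitz. Let $m>0$ and $M=\sum_iM_i$ be known. Then D-BRS can be run in $2\Delta K$ rounds, with total variation error at most $3\eps$, using $O(\log(dN\kappa M/(m\eps)))$ bits per transmitted number.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:upper}.

\section{A Lower Bound for All Protocols}

For quadratic reference functions, momentum improves the rate of optimization from $\kappa$ to $\sqrt\kappa$. We now show that no such improvement exists under relative conditioning. A \emph{$B$-bit protocol} sends $B$ bits over each edge, in each direction, per round. It may use shared randomness and unlimited local computation.

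\subsection{Statement}

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$ and $2\le\kappa\le d^{1/5}$, and let $\mathcal G$ be any connected graph with $N\ge2$ nodes and diameter $\Delta$. Suppose that a $B$-bit protocol achieves total variation error at most $0.9$ in $R$ rounds on every instance satisfying Assumptions \ref{a1}--\ref{a3}. Then
\begin{equation}\label{eq:lower}
R\ \ge\ \Delta\left(\frac{c_0\,\kappa\log d}{\log(dNB)}-3\right).
\end{equation}
This holds even if $h$ and $\C$ are public, $x^*=0$, $\nabla F(0)=0$, and the $f_i$ are strongly convex with Lipschitz gradients and $\log(M/m)=O(d)$.

The bound \eqref{eq:lower} also holds for optimization under Assumptions \ref{a1} and \ref{a2}. There the task is to reduce the suboptimality of a given point by a factor $d$, with probability at least $0.1$.
\end{theorem}
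\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Take constant accuracy, $N$ at most polynomial in $d$, and $B$ a sufficiently large polynomial in $d$. Let $\kappa$ lie between a large constant and $d^{1/5}$. On the class of instances in Theorem~\ref{thm:lower}, that theorem and Corollary~\ref{cor:bits} place the optimal number of rounds between
\[
\Omega(\Delta\kappa)\qquad\text{and}\qquad O(\Delta\kappa\log d).
\]

\subsection{Description of the Hard Instances}\label{sec:hard}

The reference function contains a sharp hinge for every edge of a binary tree. At each node, the private data multiply one of the two outgoing hinges by $\kappa$. A sample then has to follow the strong hinges from the top of the tree to a leaf. The weak hinges oppose this, but they cost only a fraction of order $1/\kappa$ of the signal per level.

Fix an integer $1\le L\le(\kappa-1)(\log d)/40$, and set
\begin{equation}\label{eq:hardpar}
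q=\frac{\kappa-1}{\kappa+1},\qquad \delta=\frac{q^L}{6\kappa+8},\qquad
\ell=\Big\lceil\frac{6L}{\delta^2}\Big\rceil,\qquad d'=1+L\ell,\qquad n=d-d' .
\end{equation}
Since $\log(1/q)\le2/(\kappa-1)$, we have $q^L\ge d^{-1/20}$. Hence, for large $d$,
\begin{equation}\label{eq:sizes}
d'=O(d^{9/10}\log^2d),\qquad n\ge d/2,\qquad nq^L\ge d^{19/20}/2 .
\end{equation}

The nodes of the tree are the binary strings $u$ of length $|u|\le L$. Choose unit vectors $v_u\in\R^\ell$ with $|\ip{v_u}{v_{u'}}|\le\delta$ for $u\ne u'$. They exist because normalized random sign vectors fail with probability at most $2^{2L+2}e^{-\ell\delta^2/2}<1$, by Hoeffding's inequality.

Write $x=(r,y_1,\dots,y_L,z)\in\R\times(\R^\ell)^L\times\R^n$. Define linear \emph{scores} by $s_\varnothing=r$ and $s_u=\ip{v_u}{y_{|u|}}$ for $|u|\ge1$. The convex body $\C$ is given by
\begin{equation}\label{eq:C}
0\le r\le1,\qquad z\in[0,r]^n,\qquad \|y_j\|\le1,\qquad
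s_u+s_{u'}\le1+\delta\quad(u\ne u',\ |u|=|u'|).
\end{equation}
The purpose of $z$ is to concentrate the volume near $r=1$, although the mode is at the origin.

Let $\psi(t)$ equal $0$ for $t\le0$, equal $t^2/(4\delta)$ for $0\le t\le2\delta$, and equal $t-\delta$ for $t\ge2\delta$. This function is convex and nonnegative, its derivative is Lipschitz, and
\begin{equation}\label{eq:psi}
t-\delta\le\psi(t)\le\max\{t,0\}.
\end{equation}
For $|u|<L$ and $\sigma\in\{0,1\}$, define
\[
g_{u,\sigma}(x)=\frac{n\,q^{|u|}}{\kappa+1}\,\psi(s_u-s_{u\sigma}-2\delta),
\qquad h(x)=\frac{\|x\|^2}{2d}+\sum_{|u|<L}\big(g_{u,0}(x)+g_{u,1}(x)\big).
\]
The private data are bits $\theta_u$, one for each internal node, and
\begin{equation}\label{eq:F}
F=h+(\kappa-1)\sum_{|u|<L}g_{u,\theta_u}.
\end{equation}
Then $h\preceq F\preceq\kappa h$, the minimizer is $0$, and $\nabla F(0)=0$. The bits determine a path by $u_0=\varnothing$ and $u_{j+1}=u_j\theta_{u_j}$.

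\begin{lemma}\label{lem:leaf}
For large $d$ and every $\theta$, a sample from $\mu^*$ has the following property with probability at least $0.99$: the leaf $u_L$ has a strictly larger score than every other leaf.
\end{lemma}
\begin{proof}See Appendix~\ref{app:leaf}.\end{proof}

\section{Conclusions and Future Work}

Under relative conditioning, distributed sampling and distributed optimization have the same round complexity up to a logarithmic factor. Noisy proximal steps attain it once the noise is held fixed and the dual variables are indexed by time. No regularity of the mirror map beyond differentiability is needed. In this generality, the dependence on the relative condition number is necessarily linear.

Our results concern rounds. The messages of D-BRS are much longer than the single vector sent by D-ADMMS, the root performs all proximal steps, and we report no experiments. Three questions remain: i) whether the same round count is possible with nearly $d$ bits per message, ii) whether the message length can be made polylogarithmic in $1/\eps$, and iii) how to close the factor $\log d$ between our two bounds.

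\appendix

\section{Proof of Lemma~\ref{lem:ref}}\label{app:ref}

We begin with a standard estimate, which is also used for the lower bound.

\begin{lemma}\label{lem:tail}
Let $U:\R^k\to\R\cup\{+\infty\}$ be convex, attain its minimum, and satisfy $0<\int e^{-U}<\infty$. Under the law proportional to $e^{-U}$,
\[
\mathbb P(U-\min U\ge s)\le2^ke^{-s/2}.
\]
\end{lemma}
\begin{proof}
We may assume $U(0)=\min U=0$. Then $U(x/2)\le U(x)/2$, so $\int e^{-U/2}\le2^k\int e^{-U}$. This says that $\E e^{U/2}\le2^k$. Apply Markov's inequality.
\end{proof}

\subsection*{Step 1: The reference function rounds the target}

Optimality of $x^*$ gives $\ip{\nabla F(x^*)}{x-x^*}\ge0$ on $\C$. Together with $D_h\le D_F\le\kappa D_h$, this gives
\begin{equation}\label{eq:HV}
0\le D_h(\cdot,x^*)\le H\le V\le\kappa H\qquad\text{on }\C .
\end{equation}
In particular, $V\le d$ on $S$. Because $0<\int e^{-V}<\infty$, the set $\C$ has nonempty interior and the sublevel sets of $V$ are bounded. Since $H$ is continuous and convex on $\C$ with $H(x^*)=0$, the set $S$ is a convex body.

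Now use the coordinates \eqref{eq:john}. As $0\in S$, we have $S\subseteq B(0,2d)$. For $x\in\C$, put $\lambda=d/(\kappa\max\{d,V(x)\})\le1$. Then $H(\lambda x)\le\lambda V(x)\le d/\kappa$, so $\lambda x\in S$. We conclude that
\begin{equation}\label{eq:geom}
0\le V\le d\ \text{ on }B(c,1),\qquad \|x\|\le2\kappa\max\{d,V(x)\}.
\end{equation}
By Lemma~\ref{lem:tail}, under $\mu^*$ the variable $V$ is stochastically dominated by $2d\log2+2\xi$, where $\xi$ is standard exponential. Thus $\E_{\mu^*}V^2\le(2d\log2+2\sqrt2)^2\le18d^2$, and
\begin{equation}\label{eq:moment}
\E_{\mu^*}\|x\|^2\le80\,\kappa^2d^2 .
\end{equation}

\subsection*{Step 2: Comparing normalizing constants}

Let $V_\eta(y)=\min_x\{V(x)+\|x-y\|^2/(2\eta)\}$. Write $Z=\int e^{-V}$ and $Z_\eta=\int e^{-V_\eta}$, and let $\mu_\eta$ have density $e^{-V_\eta}/Z_\eta$.

If $r>0$ and $\|y-x\|\le r$, then
\[
\frac{y+rc}{1+r}=\frac1{1+r}\,x+\frac r{1+r}\Big(c+\frac{y-x}r\Big).
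\]
By convexity, \eqref{eq:geom}, and $V\ge0$, the value of $V$ at this point is at most $V(x)+rd$.

Let $r$ be random with $\mathbb P(r\ge s)=e^{-s^2/(2\eta)}$ for $s\ge0$. Taking $x$ to be the minimizer that defines $V_\eta(y)$, we obtain
\[
e^{-V_\eta(y)}=e^{-V(x)}\,\mathbb P(r\ge\|y-x\|)
\le\E\exp\Big(rd-V\Big(\frac{y+rc}{1+r}\Big)\Big).
\]
Integrate over $y$, and put $a=2d\sqrt\eta=\eps^2/24$. Then
\begin{equation}\label{eq:Z}
\frac{Z_\eta}Z\le\E\big[e^{rd}(1+r)^d\big]\le\E e^{2dr}
=1+a\int_0^\infty e^{as-s^2/2}\,ds\le1+3a=1+\frac{\eps^2}8 .
\end{equation}
Since $V_\eta\le V$, we have $\mu_\eta\ge(Z/Z_\eta)\mu^*$. Therefore $\TV(\mu_\eta,\mu^*)\le\eps^2/8$.

\subsection*{Step 3: A telescoping Wasserstein inequality}

Let $W$ denote the $2$-Wasserstein distance, and let $\mathcal H(\mu)=\int\mu\log\mu$. We use Lemma~5 of \citet{dmm}. It states that if $\nu$ and $\pi$ have finite second moments, $\mathcal H(\pi)<\infty$, and $\mu=\nu*\mathcal N(0,2\eta I)$, then
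\begin{equation}\label{eq:heat}
2\eta\big(\mathcal H(\mu)-\mathcal H(\pi)\big)\le W^2(\nu,\pi)-W^2(\mu,\pi).
\end{equation}

Let $\nu_t$ and $\mu_t$ be the laws of $X_t$ and $Y_t$. The objective in \eqref{eq:ref} is $(1/\eta)$-strongly convex, so for every $x\in\C$,
\begin{equation}\label{eq:prox}
2\eta\big(V_\eta(Y_t)-V(x)\big)\le\|Y_t-x\|^2-\|X_t-x\|^2 .
\end{equation}
With $x=0$ this gives $\|X_t\|\le\|Y_t\|$, so all second moments are finite. Integrating \eqref{eq:prox} against an optimal coupling of $\mu_t$ and $\mu^*$ gives
\[
2\eta\Big(\int V_\eta\,d\mu_t-\int V\,d\mu^*\Big)\le W^2(\mu_t,\mu^*)-W^2(\nu_t,\mu^*).
\]
Add \eqref{eq:heat} with $\nu=\nu_{t-1}$ and $\pi=\mu^*$. Using
\[
\mathcal H(\mu^*)+\int V\,d\mu^*=-\log Z,\qquad
\mathcal H(\mu_t)+\int V_\eta\,d\mu_t=\KL(\mu_t\|\mu_\eta)-\log Z_\eta,
\]
we find
\[
\KL(\mu_t\|\mu_\eta)\le\log\frac{Z_\eta}Z+\frac{W^2(\nu_{t-1},\mu^*)-W^2(\nu_t,\mu^*)}{2\eta}.
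\]
The law of $X_\tau+\sqrt{2\eta}\,w$ is $\bar\mu=T^{-1}\sum_{t=1}^T\mu_t$. Convexity of relative entropy, \eqref{eq:moment}, and \eqref{eq:Z} yield
\[
\KL(\bar\mu\|\mu_\eta)\le\frac{\eps^2}8+\frac{80\kappa^2d^2}{2\eta T}\le\frac{\eps^2}4 .
\]
By Pinsker's inequality, $\TV(\bar\mu,\mu^*)\le\eps/\sqrt8+\eps^2/8\le\eps/2$.

\subsection*{Step 4: The energy of the trajectory}

Take $x=0$ in \eqref{eq:prox}, and use $V(X_t)\le V_\eta(Y_t)$. This gives
\[
2\eta\,\E V(X_t)\le\E\|X_{t-1}\|^2+2\eta d-\E\|X_t\|^2 .
\]
Summing over $t$ proves $\E\,\Sigma\le Td$. \qed

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

Write $x_t=x_t^{(k)}$, $x_t^+=x_t^{(k+1)}$, and $z_t=x_t^+-X_t$. Let $\varphi=\kappa h-F$. Then $p_t=-\nabla\varphi(x_t)$, and Assumption~\ref{a2} says that $0\preceq\varphi\preceq(\kappa-1)h$.

\subsection*{Step 1: Canceling the noise}

Test the optimality condition for $x_t^+$ at $X_t$, and the one for $X_t$ at $x_t^+$:
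\begin{align*}
\big\langle\kappa\nabla h(x_t^+)+p_t+\eta^{-1}(x_t^+-x_{t-1}^+-\sqrt{2\eta}\,w_t),\,z_t\big\rangle&\le0,\\
\big\langle\nabla F(X_t)+\eta^{-1}(X_t-X_{t-1}-\sqrt{2\eta}\,w_t),\,z_t\big\rangle&\ge0.
\end{align*}
Subtract, substitute $\kappa h=F+\varphi$, and use $2\ip{z_t-z_{t-1}}{z_t}\ge\|z_t\|^2-\|z_{t-1}\|^2$. The result is
\begin{equation}\label{eq:basic}
\frac{\|z_t\|^2-\|z_{t-1}\|^2}{2\eta}+\ip{\nabla F(x_t^+)-\nabla F(X_t)}{z_t}
\le\ip{-p_t-\nabla\varphi(x_t^+)}{z_t}.
\end{equation}
This inequality holds for any vector $p_t$ used in the update.

\subsection*{Step 2: Passing to Bregman divergences}

The inner product on the left of \eqref{eq:basic} equals $D_F(X_t,x_t^+)+D_F(x_t^+,X_t)$. For the right side, the three-point identity reads
\begin{equation}\label{eq:three}
\ip{\nabla\varphi(x_t)-\nabla\varphi(x_t^+)}{z_t}
=D_\varphi(X_t,x_t)-D_\varphi(X_t,x_t^+)-D_\varphi(x_t^+,x_t).
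\end{equation}
We have $D_F+D_\varphi=\kappa D_h$ and $0\le D_\varphi\le(\kappa-1)D_h$. Hence
\begin{equation}\label{eq:onestep}
\frac{\|z_t\|^2-\|z_{t-1}\|^2}{2\eta}+\kappa D_h(X_t,x_t^+)+D_F(x_t^+,X_t)\le(\kappa-1)D_h(X_t,x_t).
\end{equation}
Sum over $t\le n$, use $z_0=0$, and drop the nonnegative terms $D_F(x_t^+,X_t)$. This is \eqref{eq:rec}. Finally, \eqref{eq:HV} gives $D_h(X_t,0)\le V(X_t)$, so $\mathcal E_n(x^{(0)})\le\Sigma$. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Its Corollaries}\label{app:upper}

\subsection*{Step 1: The synchronous algorithm}

Iterating Lemma~\ref{lem:rec} gives, for every $n\le T$,
\begin{equation}\label{eq:path}
\frac{\|x_n^{(K)}-X_n\|^2}{2\eta}\le\kappa\Big(1-\frac1\kappa\Big)^K\Sigma .
\end{equation}
By Lemma~\ref{lem:ref} and the choice of $K$, the right side has expectation at most $\eps^2$. Pinsker's inequality gives
\[
\TV\big(\mathcal N(x,2\eta I),\mathcal N(x',2\eta I)\big)\le\frac12\Big(\frac{\|x-x'\|^2}{2\eta}\Big)^{1/2}.
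\]
Condition on everything except the final vector $w$, and apply Jensen's inequality. The law of the output is then within $\eps/2$ of the law of $X_\tau+\sqrt{2\eta}\,w$. By Lemma~\ref{lem:ref}, it is within $\eps$ of $\mu^*$. Each broadcast and each summation takes at most $\Delta$ rounds. This proves Theorem~\ref{thm:upper}.

\subsection*{Step 2: Stale gradients}

Put $\varphi_i=b_ih-f_i$. Then $\sum_i\varphi_i=\varphi$ and $0\preceq\varphi_i\preceq(b_i-a_i)h$. With the choice \eqref{eq:stale}, the right side of \eqref{eq:basic} is
\[
\sum_i\ip{\nabla\varphi_i(x_t^{[i]})-\nabla\varphi_i(x_t^+)}{z_t}.
\]
Apply \eqref{eq:three} to each $\varphi_i$ and sum over $t$, as before:
\[
\frac{\|z_n\|^2}{2\eta}+\kappa\,\mathcal E_n(x^+)\le\sum_i(b_i-a_i)\,\mathcal E_n(x^{[i]})
\le(\kappa-1)\max_i\mathcal E_n(x^{[i]}).
\]
By induction in the order of creation, a trajectory of depth $k$ satisfies $\mathcal E_n\le(1-1/\kappa)^k\Sigma$. Thus \eqref{eq:path} holds for every trajectory of depth at least $K$. Neither its right side nor the reference chain depends on the schedule, and $\tau,w$ are drawn afterward. Step~1 therefore applies and proves Corollary~\ref{cor:async}.

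\subsection*{Step 3: Finite precision}

Let $\|\cdot\|_0$ be the Euclidean norm in the original coordinates, and set $\zeta^2=m\eps^2/(\kappa T)$. The root sends each $x_t-x^*$ rounded to within $\zeta/(2M)$ in this norm. At the rounded point $\hat x_t$, agent $i$ rounds $\nabla f_i(\hat x_t)-\nabla f_i(x^*)$ to within $\zeta/(2N)$, using a grid common to all agents. These values are added exactly. After adding $\nabla F(x^*)$, the root knows $\nabla F(x_t)$ to within $\zeta$.

This error adds at most $\zeta\|z_t\|_0\le\zeta^2/m+(m/4)\|z_t\|_0^2$ to the right side of \eqref{eq:onestep}. Since $D_F(x_t^+,X_t)\ge(m/2)\|z_t\|_0^2$, we obtain
\begin{equation}\label{eq:round}
\frac{\|z_n\|^2}{2\eta}+\kappa\,\mathcal E_n(x^+)+\frac m4\sum_{t\le n}\|z_t\|_0^2
\le(\kappa-1)\,\mathcal E_n(x)+\frac{\eps^2}\kappa .
\end{equation}
By induction, $\mathcal E_n(x^{(k)})\le(1-1/\kappa)^k\Sigma+\eps^2/\kappa$. For the replay that produces $x^{(k)}$, the right side of \eqref{eq:round} is therefore at most $\kappa(1-1/\kappa)^k\Sigma+\eps^2$. As in Step~1, the total variation error is at most $\eps/2+\eps/\sqrt2$.

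With probability at least $1-\eps$, we have $\Sigma\le Td/\eps$. On this event, \eqref{eq:round} and $(m/2)\|X_t-x^*\|_0^2\le\Sigma$ show that all iterates lie within distance $5\sqrt{\kappa Td/(m\eps)}$ of $x^*$. Let the root stop and output $x^*$ if an iterate leaves this ball. The total error is then at most $3\eps$. For every transmitted number, the ratio of its range to its grid spacing is polynomial in $d$, $N$, $\kappa$, $M/m$, and $1/\eps$. This proves Corollary~\ref{cor:bits}. \qed

\section{Proof of Lemma~\ref{lem:leaf}}\label{app:leaf}

Write $F(x)=\|x\|^2/(2d)+\frac n{\kappa+1}\Phi(r,y)$. Define
\[
e_j=1-s_{u_j},\qquad Q=\sum_{j<L}q^j\le\frac{\kappa+1}2 .
\]

\subsection*{Step 1: The point that encodes the path}

Consider $r=1$ and $y_j=v_{u_j}$ for all $j$. This point satisfies \eqref{eq:C}. A node off the path has score at most $\delta$, and its children have scores at least $-\delta$, so both of its hinges vanish. At $u_j$, the hinge toward $u_{j+1}$ vanishes, and the other value of $\psi$ is at most $1$. Hence $\Phi\le Q$ at this point.

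\subsection*{Step 2: A telescoping lower bound}

Now take any point of $\C$. By \eqref{eq:C}, the sibling of $u_{j+1}$ has score at most $e_{j+1}+\delta$. Keep only the two hinges leaving each $u_j$, and apply \eqref{eq:psi}:
\begin{align*}
\Phi&\ge\sum_{j<L}q^j\Big[\kappa\,(e_{j+1}-e_j-3\delta)+(1-e_j-e_{j+1}-4\delta)\Big]\\
&=Q-(3\kappa+4)\delta Q+\sum_{j<L}q^j\big[(\kappa-1)e_{j+1}-(\kappa+1)e_j\big].
\end{align*}
Since $(\kappa-1)q^j=(\kappa+1)q^{j+1}$, the last sum equals $(\kappa+1)(q^Le_L-e_0)$. Also, $(3\kappa+4)\delta=q^L/2$ and $e_0=1-r$. Therefore
\begin{equation}\label{eq:growth}
\frac{\Phi-Q}{\kappa+1}+(1-r)\ \ge\ q^L\Big(e_L-\frac14\Big).
\end{equation}

\subsection*{Step 3: Integrating out the auxiliary coordinates}

On $\C$ we have $\|x\|^2\le1+L+n\le d$. Deleting the quadratic term of $F$ therefore changes probabilities by a factor of at most $e^{1/2}$. After this deletion, integration over $z\in[0,r]^n$ leaves a law on $(r,y)\in\R^{d'}$ with the convex potential
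\[
U=\frac n{\kappa+1}\Phi-n\log r
\]
on the projection of $\C$. Step~1 gives $\min U\le nQ/(\kappa+1)$. Since $-\log r\ge1-r$, inequality \eqref{eq:growth} gives $U-\min U\ge nq^L(e_L-1/4)$. By Lemma~\ref{lem:tail} and \eqref{eq:sizes},
\[
\mu^*(e_L\ge1/3)\le e^{1/2}\,2^{d'}\exp(-nq^L/24)\le0.01
\]
for large $d$. If $e_L<1/3$, then $u_L$ has score above $2/3$. By \eqref{eq:C}, every other leaf then has score below $1/3+\delta<2/3$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection*{Step 1: Pointer chasing}

Let $L=ps$, and divide the internal levels of the tree into $p$ consecutive blocks of $s$ levels. Two players own alternate blocks. Each knows the bits $\theta_u$ in the blocks it owns, and all bits are independent and uniform. The players alternately send a total of $p-1$ messages of $B'\ge1$ bits. The first speaker is the player who does \emph{not} own the top block. The player who would speak next must then name $u_L$. Let $\gamma_p$ be the largest possible success probability. We claim that
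\begin{equation}\label{eq:pointer}
\gamma_p\le p\sqrt{B'/2^s}.
\end{equation}
We include the standard round elimination proof.

Clearly $\gamma_1=2^{-s}$. For $p\ge2$, we may take the protocol to be deterministic. Call the owner of the top block Alice and the other player Bob. Bob's input consists of independent parts $\Theta_u$, one for each subtree rooted at a node $u$ of level $s$. His first message $J$ therefore satisfies
\[
\sum_{|u|=s}I(J;\Theta_u)\le B'\log2,
\]
where $I$ denotes mutual information.

We construct a protocol for $p-1$ blocks, in which Bob owns the top block. The players publicly draw a uniform node $u$ of level $s$ and an independent copy of $J$. They place their inputs in the subtree below $u$. Alice privately fills in her remaining bits, conditioned on the top block leading to $u$. Bob privately fills in his remaining bits from their conditional law given $(\Theta_u,J)$, or arbitrarily if this pair is impossible. They then run the original protocol from its second message, which is Alice's.

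The simulated and true experiments differ only in that $\Theta_u$ and $J$ are now independent. By Pinsker's and Jensen's inequalities, their total variation distance is at most
\[
2^{-s}\sum_{|u|=s}\sqrt{I(J;\Theta_u)/2}\le\sqrt{B'/2^s}.
\]
Thus $\gamma_p\le\gamma_{p-1}+\sqrt{B'/2^s}$, which proves \eqref{eq:pointer}.

\subsection*{Step 2: Placing the instance on the network}

Given an $R$-round protocol, set
\[
k=\lceil R/\Delta\rceil,\qquad p=k+2,\qquad B'=2N^2B+d,\qquad s=\lceil\log_2(10^4d^2B')\rceil .
\]
Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
L:=ps\le(\kappa-1)(\log d)/40 .
\end{equation}
Use the instance of Section~\ref{sec:hard} with this $L$. Choose agents $a$ and $b$ at distance $\Delta$. Give every agent the function $h/N$. Add the term $(\kappa-1)g_{u,\theta_u}$ to $f_a$ if Alice owns $u$, and to $f_b$ if Bob owns $u$. The sum is \eqref{eq:F}.

All local functions are strongly convex. We may take $m=1/d$ and $M\le2^Ld^{O(1)}$, so $\log(M/m)=O(d)$. The set $\C$ and the function $h$ do not depend on $\theta$.

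\subsection*{Step 3: Simulating the network with two players}

Treat all randomness as shared. Every agent other than $a$ and $b$ has a public input. Divide the rounds into $k$ batches of at most $\Delta$ rounds. What $a$ sends in round $t$ depends on what $b$ sends only through round $t-\Delta$. Consequently, Alice can compute the messages of $a$ in batch $j$ from the messages of $b$ in earlier batches. The same holds for Bob with the roles reversed.

Let the players speak alternately, starting with Bob. In the $j$th message, the speaker reports what its agent sends in batches $j-1$ and $j$, whenever these exist. This takes at most $2N^2B$ bits. Just before sending message $k+1$, its sender knows all $k$ batches of both agents. After that message, so does its receiver.

At least one player can now compute the network's output, and hence a leaf of largest score. If only the last sender can do so, it appends the leaf to message $k+1$, using $L\le d$ bits. We have obtained a protocol of the kind in Step~1, with $p-1$ messages of $B'$ bits. Since $p\le d$, inequality \eqref{eq:pointer} bounds its success probability by $0.01$.

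On the other hand, by Lemma~\ref{lem:leaf}, an output within total variation distance $0.9$ of $\mu^*$ identifies $u_L$ with probability at least $0.09$, for every $\theta$. Hence \eqref{eq:contra} is false, and
\[
\frac R\Delta+3\ \ge\ p\ >\ \frac{(\kappa-1)\log d}{40s}.
\]
Since $\kappa-1\ge\kappa/2$ and $s=O(\log(dNB))$, this proves \eqref{eq:lower}.

\subsection*{Step 4: Optimization}

Replace $F$ by $G=F-nr$, splitting the public linear term among the agents. This preserves \eqref{eq:rel}. We have $G(0)=0$ and $G\ge-n$ on $\C$, so the origin has suboptimality at most $n$. Steps 1 and 2 of Appendix~\ref{app:leaf} give
\[
G-\min_\C G\ \ge\ nq^L\Big(e_L-\frac14\Big)-\frac12\qquad\text{on }\C .
\]
By \eqref{eq:sizes}, any point of $\C$ with suboptimality at most $n/d\le1$ has $e_L<1/3$ when $d$ is large. It therefore identifies $u_L$. Under \eqref{eq:contra}, Step~3 shows that this happens with probability at most $0.01$, so \eqref{eq:lower} follows again. \qed

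\end{document}
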